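# Private Estimation Before Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian in $\mathbb R^d$ with unbounded parameters cannot be learned under pure differential privacy (DP). Bie, Kamath, and Singhal showed that it can be, from $\widetilde O(d^2)$ private samples, after preconditioning with $d+1$ public ones. We determine how much privacy these few samples have to give up, and show that the answer depends on which dataset is used first.

1. The private data can go first. A pure DP algorithm that sees no public data can publish $\widetilde O(d^2)$ bits, from which anyone with $d+1$ samples recovers an accurate estimate in polynomial time.
2. In this order, the $m$ formerly public samples can be given $(\varepsilon_0,\delta)$-DP at essentially no cost in private samples. We find the best possible success probability exactly, for all $d$, $m$, $\varepsilon_0$ and $\delta$. For fixed $\varepsilon_0$, the threshold is $m=d+\ln(1/\delta)/\varepsilon_0+O(1)$.
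3. In the usual order, the same protection requires $\Omega(d^{7/2}/m)$ private samples whenever $m\ll d^{3/2}$. At the threshold this is $\Omega(d^{5/2})$.

## 1 Introduction

Pure differential privacy [DMNS06] is a guarantee with no failure event. Its price in estimation is that the parameters must be known to lie in a bounded range. There are two standard ways to avoid this requirement. One is to move everybody to approximate DP, so that each person accepts a small chance $\delta$ of exposure. The other, due to Bie, Kamath, and Singhal [BKS22], is to have $d+1$ people give up their privacy altogether. Their samples locate the Gaussian roughly, and a pure DP learner then refines the estimate using everyone else.

Both options ask for a lot. It would be better to relax the guarantee only slightly, and only for a few people. The second option also fixes a schedule: no private computation starts until the volunteers have come forward. This leads to our question.

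> *Does the public data have to be public, and does it have to come first?*

The answer to both parts is no, and the two parts are linked. Using the private data first makes it cheap to protect the remaining samples, while the usual order makes it polynomially more expensive.

### 1.1 Results

We have $n$ *private* samples, which require $\varepsilon$-DP, and $m$ *semi-public* samples, which require $(\varepsilon_0,\delta)$-DP. Public data is the case $\delta=1$.

A *private-first* protocol publishes a message computed from the private samples, and then computes its estimate from that message and the semi-public samples. A *public-first* protocol uses the datasets in the opposite order, as the Gaussian estimators of [BKS22] do. Everything that is published must satisfy both privacy constraints.

**Reversing the order.** Our first result is that the pure DP computation can be completed before any public data exists.

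**Theorem 1.1.** *For all $\alpha,\beta,\varepsilon\in(0,1/2]$ and $0\le\gamma<1$, there are a polynomial-time $\varepsilon$-DP encoder and a polynomial-time decoder with the following guarantee. The encoder receives only*
$$n=O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}\Big)\cdot\mathrm{polylog}\Big(d,\frac1\alpha,\frac1\beta,\frac1\varepsilon,\frac1{1-\gamma}\Big)$$
*samples from an arbitrary Gaussian $P$, and publishes $O\big(d^2\log\frac{d}{\alpha\beta(1-\gamma)}\big)$ bits. The decoder receives these bits and $d+1$ samples from any Gaussian within total variation distance $\gamma$ of $P$. With probability at least $1-\beta$, it estimates $P$ to total variation error $\alpha$.*

Up to logarithmic factors, these are the sample sizes of [BKS22]. The underlying statement (Theorem 3.4) is that a pure DP algorithm needs to know only the *size* of the parameter range. Its *location* can be supplied later by whoever reads the output.

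**Protecting the public samples.** Define
$$g(p)=\min\big\{e^{\varepsilon_0}p+\delta,\;\;1-e^{-\varepsilon_0}(1-p-\delta),\;\;1\big\}.\tag{1}$$
Set $\tau_j=0$ for $j\le0$, and $\tau_{j+1}=g(\tau_j)$ for $j\ge0$.

**Theorem 1.2.** *Let $\alpha,\beta,\varepsilon\in(0,1/2]$, $\varepsilon_0>0$ and $\delta\in(0,1]$.*

1. *There is a private-first protocol that learns every Gaussian to error $\alpha$ with probability at least $(1-\beta)\tau_{m-d}$, using $m$ semi-public samples and*
$$n=\widetilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\Big).$$
2. *No algorithm satisfying the two privacy constraints has worst-case success probability above $\tau_{m-d}$. This holds for every $n$, even if one trusted party holds both datasets.*

The sequence $\tau_j$ equals $\delta(e^{j\varepsilon_0}-1)/(e^{\varepsilon_0}-1)$ until it passes $(1-\delta)/(1+e^{\varepsilon_0})$, and then approaches $1$ at least geometrically. So, for fixed $\varepsilon_0$ and a fixed target probability in $(0,1)$, the number of people who must accept a nonzero $\delta$ is
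$$d+\frac{\ln(1/\delta)}{\varepsilon_0}+O(1).$$
For example, take $\varepsilon_0=1$ and $\delta=10^{-6}$. Success probability $0.99$ then takes exactly $d+18$ semi-public samples, compared with $d+1$ fully public ones.

The second step of this protocol takes exponential time. A polynomial-time version uses $O(d\log(1/\beta\delta)/\varepsilon_0)$ semi-public samples (Corollary 3.5). The method also handles self-selected volunteers: with high probability, *every* set of $d+1$ records in the private dataset decodes the published message (Corollary 4.4).

**The order matters.** Public-first protocols cannot match Theorem 1.2.

**Theorem 1.3.** *There is an absolute constant $c>0$ such that the following holds for $d\ge2$, $\varepsilon_0\le1$ and $\delta\le(\varepsilon_0/d)^3$. If a public-first protocol learns every mean-zero Gaussian to error $1/2$ with probability at least $2/3$, then*
$$n\;\ge\;\frac1\varepsilon\Big(\frac{c\,d^{7/2}}{\varepsilon_0m}-4d^2\Big).$$

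The first message here is arbitrary. It need not be a preconditioner or an estimate of any kind.

To compare the two orders, take $\alpha,\varepsilon,\varepsilon_0$ constant and $\delta$ a small inverse polynomial in $d$.

| | Private-first | Public-first |
|---|---|---|
| Private samples when $m=2d$ | $\widetilde O(d^2)$ | $\Omega(d^{5/2})$ |
| Smallest $m$ allowing $n=\widetilde O(d^2)$ | $d+\Theta(\log d)$ | $\widetilde\Theta(d^{3/2})$ |

The upper bound in the last entry comes from running the approximate DP mean and covariance estimators of [BHS23], followed by the pure DP learner of [HKMN23]. We do not prove a matching public-first upper bound for smaller $m$.

### 1.2 Technical Overview

#### 1.2.1 Private-First Protocols

Consider $\mathcal N(\mu,1)$. Pure DP cannot locate $\mu$ on the real line, but it can locate $\mu$ modulo $100$, since a circle is bounded. One public sample then identifies the right multiple of $100$.

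For general Gaussians, the precision that each parameter needs depends on the other parameters, so reducing entries modulo a fixed number does not work. We instead round the Cholesky factor one column at a time, to the lattice generated by the columns already rounded. This labels a net of all Gaussians by integer arrays. An array can be recovered from its residues modulo a small $q$, given any crude estimate of the Gaussian.

To compute the residues privately, we run an *approximate* DP learner, round its output, and reduce modulo $q$. The result takes only $e^{\widetilde O(d^2)}$ values, so mixing it with a uniformly random value gives pure DP.

Once the message is published, all good groups of $d+1$ samples decode it to exactly the same answer. Releasing a unanimous answer under approximate DP is cheap. To reach the exact threshold we use all $\binom m{d+1}$ groups. Some of them may be very badly conditioned, but we show that the number of candidates a group allows is controlled by its determinant, which survives the union bound.

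#### 1.2.2 Public-First Protocols

A pure DP algorithm can amplify probabilities by at most $e^{\varepsilon n}$. So the first message must already define a probability measure that gives mass about $e^{-\varepsilon n}$ to the neighbourhood of the true covariance.

We rule this out with a private van Trees inequality on the manifold of positive definite matrices. The inequality compares a test function with the Dirichlet energy of a prior, and allows them to differ by $O(\varepsilon_0^2m^2)$. Because of negative curvature, both quantities are of order $d^3$, far above this allowance. We choose them so that their leading terms cancel exactly. The test function also decays fast enough to be averaged over the whole measure, although most of that measure may lie far from the truth.

The private-first order escapes this argument. After the residues are published, the remaining candidates are far apart, and choosing among them does not require sensitivity to small changes in the parameter.

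### 1.3 Related Work

The closest works are [BKS22], whose preconditioner is a subroutine of our decoder, and [BBCKS23]. The latter relates public-private learning to list learning and shows that Gaussians need at least $d$ public samples. The case $\delta=1$ of Theorem 1.2 raises this to $d+1$. In both works the public samples are unprotected, and the Gaussian learners use them first.

Estimation with different privacy levels for different people has mainly been studied for means, with varying $\varepsilon$ [CC23, DG26, CZ26]. The order of access to two datasets has been studied in optimization, where public pretraining can be necessary [GHN+23], and in the hybrid central and local model [BKNSS20].

Our algorithms combine several existing ideas. Sending a hash to a decoder with side information is due to Slepian and Wolf [SW73] and Wyner and Ziv [WZ76]. Modular reduction has been used for distributed mean estimation [DGMAA21] and locally private mean estimation [JKMW19]. Our rounding is in the spirit of Babai's algorithms [Bab86]. Mixing with the uniform distribution to remove $\delta$ is folklore; see [LWMW25]. The sequence $\tau_j$ is the optimal partition selection rule of [DVGM22], and we apply it to a distance to instability in the sense of [DL09].

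Fingerprinting lower bounds show that *accurate* spectral estimation of a covariance needs about $d^{3/2}$ samples [KMS22, Nar23, PH24]. They do not cover messages that leave exponentially many distant candidates, as Theorem 1.3 must. Our proof builds on the score attack [CWZ23] and the van Trees inequality [GL95]. Its test function is modelled on those used for Poincaré–Hardy inequalities in hyperbolic space [BGG17].

## 2 Preliminaries

### 2.1 Notation

- Semi-public data is $\widetilde X=(\widetilde X_1,\dots,\widetilde X_m)$, and private data is $X=(X_1,\dots,X_n)$.
- All Gaussians are nondegenerate. A learner outputs a Gaussian or $\bot$.
- For matrices, $\|\cdot\|$ is the operator norm. Running times count arithmetic operations.
- $\widetilde O$ hides factors polylogarithmic in its argument and in $m$ and $1/\beta$. The letter $C$ denotes absolute constants.

### 2.2 Gaussians as Triangular Matrices

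Let $P=\mathcal N(\mu,AA^\top)$, where $A$ is lower triangular with positive diagonal. We represent $P$ by
$$L_P=\begin{pmatrix}1&0\\ \mu&A\end{pmatrix},$$
with rows and columns indexed by $0,\dots,d$. If $x\sim P$, then $L_P^{-1}(1,x)=(1,\zeta)$ with $\zeta\sim\mathcal N(0,I)$. For $F=L_{P'}^{-1}L_P$, the usual formula for the KL divergence reads
$$2\,\mathrm{KL}(P\|P')=\sum_{i>j}F_{ij}^2+\sum_j\big(F_{jj}^2-1-2\ln F_{jj}\big).\tag{2}$$
The *distortion* between $P'$ and $P$ is $\kappa(P',P)=\max\{\|F\|,\|F^{-1}\|\}$. It is symmetric and submultiplicative.

We use two results from [BKS22, Section 3.2].

**Fact 2.1 (Parameters of Overlapping Gaussians).** *If $d_{TV}(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))\le\gamma<1$, then*
$$\tfrac{(1-\gamma)^4}{4}\Sigma'\preceq\Sigma\preceq\tfrac4{(1-\gamma)^4}\Sigma'\qquad\text{and}\qquad(\mu-\mu')(\mu-\mu')^\top\preceq\tfrac{8\gamma}{1-\gamma}(\Sigma+\Sigma').$$

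In particular, at $\gamma=1/2$ the covariances agree within a factor of $64$, and the distortion is at most $1+\sqrt{520}+8\le32$.

**Fact 2.2 (Public Preconditioning).** *There is a polynomial-time algorithm that takes $d+1$ samples from a Gaussian within distance $\gamma$ of $P$ and, with probability at least $1-\beta$, outputs a Gaussian $\widetilde P$ with $\kappa(\widetilde P,P)\le\mathrm{poly}(d,1/\beta,1/(1-\gamma))$.*

### 2.3 Privacy Preliminaries

Two distributions are *$(\varepsilon,\delta)$-close* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its output distributions on datasets differing in one entry are $(\varepsilon,\delta)$-close. It is $\varepsilon$-DP if this holds with $\delta=0$.

Two Bernoulli distributions with means $p,p'$ are $(\varepsilon_0,\delta)$-close exactly when $p\le g(p')$ and $p'\le g(p)$. The map $g$ is continuous, concave and nondecreasing, and $g(p)\ge p$.

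**Definition 2.3 (Privacy with Semi-Public Data).** An algorithm $M(\widetilde X,X)$ is *$(\varepsilon;\varepsilon_0,\delta)$-private* if $M(\widetilde X,\cdot)$ is $\varepsilon$-DP for every $\widetilde X$, and $M(\cdot,X)$ is $(\varepsilon_0,\delta)$-DP for every $X$.

A *private-first* protocol outputs $Y=M_1(X)$ and $M_2(Y,\widetilde X)$. A *public-first* protocol outputs $Y=M_1(\widetilde X)$ and $M_2(Y,X)$. Any shared randomness is part of $Y$, and privacy is required of the pair of outputs.

#### 2.3.1 Known Differentially Private Mechanisms

**Fact 2.4 (Approximate DP Gaussian Learner [HKMN23, Theorem 1.4]).** *There is a polynomial-time $(\varepsilon,\delta')$-DP algorithm that learns an arbitrary Gaussian to total variation error $\alpha$, with probability at least $1-\beta$, from*
$$\widetilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}+\frac{\log(1/\delta')}{\varepsilon}\Big)\ \text{samples.}$$

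**Fact 2.5 (Stability-Based Histograms [KKMN09, BNS16]).** *For $\varepsilon_0\le1$, there is an efficient $(\varepsilon_0,\delta)$-DP algorithm that takes $k=O(\log(1/\beta\delta)/\varepsilon_0)$ items from an arbitrary domain and, if they are all equal, outputs their common value with probability at least $1-\beta$.*

## 3 Estimating Gaussians Before Seeing Public Data

We first label a net of Gaussians by integer arrays. We then show how to publish a function of the label under pure DP.

### 3.1 Rounding and Lifting

Let $\eta=\alpha/(2d)$ and $D=d(d+3)/2$. We view $z\in\mathbb Z^D$ as a lower triangular array $(z_{ij})_{0\le j\le i\le d}$ with $z_{00}=0$. For a matrix $\Lambda$, let $\Lambda_{>j,j}$ be the part of column $j$ below the diagonal. Let $\Lambda_{>j}$ be the principal submatrix on indices $j+1,\dots,d$.

Define $\Lambda=\Lambda(z)$ from its last column to its first by
$$\Lambda_{jj}=e^{\eta z_{jj}},\qquad\Lambda_{>j,j}=\eta\,\Lambda_{>j}\,z_{>j,j}.$$
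Let $P_z$ be the Gaussian represented by $\Lambda(z)$. Given another Gaussian, represented by $L$, define the *targets*
$$t_{jj}=\frac{\ln L_{jj}}{\eta},\qquad t_{>j,j}=\frac{\Lambda_{jj}}{\eta L_{jj}}\,\Lambda_{>j}^{-1}L_{>j,j}.$$
The vector $t_{>j,j}$ depends on $z$ only through $z_{jj}$ and the columns after $j$. The following algorithm is therefore well defined.

> **Algorithm 1: $\mathrm{Lift}_q(P,r)$**
>
> **Input:** A Gaussian $P$ and residues $r\in(\mathbb Z/q\mathbb Z)^D$. Targets are computed with $L=L_P$.
>
> For $j=d,d-1,\dots,0$:
> 1. If $j\ge1$, let $z_{jj}$ be an integer congruent to $r_{jj}$ that is nearest to $t_{jj}$.
> 2. For each $i>j$, let $z_{ij}$ be an integer congruent to $r_{ij}$ that is nearest to $t_{ij}$.
>
> **Return** $z$.

We write $\mathrm{Round}(P)$ for the case $q=1$.

**Lemma 3.1 (Target Errors).** *For any $z$ and $L$, the matrix $F=\Lambda(z)^{-1}L$ satisfies*
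$$t_{jj}-z_{jj}=\frac{\ln F_{jj}}\eta,\qquad t_{ij}-z_{ij}=\frac{F_{ij}}{\eta F_{jj}}\quad(i>j).$$

*Proof.* Column $j$ of $L=\Lambda F$ gives $L_{jj}=\Lambda_{jj}F_{jj}$ and
$$L_{>j,j}=\Lambda_{>j,j}F_{jj}+\Lambda_{>j}F_{>j,j}=\Lambda_{>j}\big(\eta F_{jj}z_{>j,j}+F_{>j,j}\big).$$
Substitute these into the definition of the targets. ∎

**Lemma 3.2 (Rounding and Lifting).**

1. *If $z=\mathrm{Round}(P)$, then $d_{TV}(P,P_z)\le\alpha/2$.*
2. *If $\kappa(P_z,\widetilde P)\le B$ and $q>2B^2/\eta$, then $\mathrm{Lift}_q(\widetilde P,\,z\bmod q)=z$.*

*Proof.* For (1), every $|t_{ij}-z_{ij}|$ is at most $1/2$. Lemma 3.1 gives $|2\ln F_{jj}|\le\eta$ and $|F_{ij}|\le\frac\eta2e^{\eta/2}\le\eta$ for $i>j$. Since $e^x-1-x\le x^2$ for $|x|\le1$, equation (2) gives $2\,\mathrm{KL}\le D\eta^2\le\alpha^2/2$. Pinsker's inequality finishes this part.

For (2), the entries of $F=\Lambda(z)^{-1}L_{\widetilde P}$ are at most $B$ in absolute value, and $F_{jj}\ge1/B$. By Lemma 3.1, every target computed from the true $z$ is within $B^2/\eta<q/2$ of the true entry. Suppose the algorithm has recovered all earlier entries. Then it computes this same target, and the true entry is the unique nearest integer in its residue class. The claim follows by induction. ∎

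### 3.2 The Pure DP Encoder

Let $H$ be any function from $\mathbb Z^D$ to a set of size $Q$. Throughout Sections 3 and 4, we set $\omega=\beta/5$.

> **Algorithm 2: $\mathrm{PrivEncode}_H(X)$**
>
> 1. Run the learner of Fact 2.4 on $X$, with error $\alpha/2$, failure probability $\omega$, and privacy parameters $(\varepsilon,\ \varepsilon\omega/Q)$. Call the result $\widehat P$, replacing an invalid output by $\mathcal N(0,I)$.
> 2. Set $z^*=\mathrm{Round}(\widehat P)$.
> 3. With probability $\omega$, **return** one of the $Q$ values uniformly at random. Otherwise **return** $H(z^*)$.

**Lemma 3.3 (Private Encoding).** *Algorithm 2 is $\varepsilon$-DP. Given*
$$n=\widetilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}+\frac{\log Q}\varepsilon\Big)$$
*samples from $P$, with probability at least $1-2\omega$ it returns $H(z^*)$ and $d_{TV}(P,P_{z^*})\le\alpha$.*

*Proof.* Accuracy follows from Fact 2.4 and Lemma 3.2(1).

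For privacy, fix a value $r$. Let $p$ and $p'$ be the probabilities that $H(z^*)=r$ on two neighbouring datasets. Then $p\le e^\varepsilon p'+\varepsilon\omega/Q$, and so
$$(1-\omega)p+\frac\omega Q\le e^\varepsilon(1-\omega)p'+(1+\varepsilon)\frac\omega Q\le e^\varepsilon\Big((1-\omega)p'+\frac\omega Q\Big).\qquad∎$$

**Theorem 3.4 (Supplying the Range Afterwards).** *Let $K\ge1$, $q=\lceil3(32K)^2/\eta\rceil$ and $H(z)=z\bmod q$. Then Algorithm 2 is $\varepsilon$-DP, runs in polynomial time, and outputs a message $r$ of $O(d^2\log(dK/\alpha))$ bits. Suppose it receives*
$$n=\widetilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}+\frac{d^2\log K}\varepsilon\Big)$$
*samples from $P$. With probability at least $1-2\omega$, we have $d_{TV}(P,P_{z^*})\le\alpha$ and*
$$\mathrm{Lift}_q(\widetilde P,r)=z^*\quad\text{for every }\widetilde P\text{ with }\kappa(\widetilde P,P)\le K.$$

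*Proof.* Apply Lemma 3.3 with $Q=q^D$. On its success event, Fact 2.1 gives $\kappa(P_{z^*},\widetilde P)\le32K$ for every such $\widetilde P$. Now apply Lemma 3.2(2). ∎

Theorem 1.1 follows by taking $K$ and $\widetilde P$ from Fact 2.2 with failure probability $\omega$.

**Corollary 3.5 (Efficient Estimation with Semi-Public Data).** *For $\varepsilon_0\le1$, there is a polynomial-time, $(\varepsilon;\varepsilon_0,\delta)$-private, private-first protocol that learns every Gaussian to error $\alpha$ with probability at least $1-\beta$, using*
$$m=O\Big(\frac{d\log(1/\beta\delta)}{\varepsilon_0}\Big)\qquad\text{and}\qquad n=\widetilde O\Big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\varepsilon}\Big).$$

*Proof.* Let $k$ be as in Fact 2.5 with failure probability $\omega$. Let $K$ be as in Fact 2.2 with $\gamma=0$ and failure probability $\omega/k$. Publish $r$ as in Theorem 3.4. Split $\widetilde X$ into $k$ groups of $d+1$ samples, lift $r$ using the preconditioner of each group, and pass the $k$ results to Fact 2.5. A degenerate group contributes $\bot$.

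With probability at least $1-3\omega$, all $k$ results equal an accurate $z^*$. This value is then released with probability at least $1-\omega$. For every fixed $r$, changing one semi-public sample changes at most one result, which gives $(\varepsilon_0,\delta)$-DP. With respect to $X$, everything after $r$ is post-processing. ∎

## 4 Estimating Gaussians with the Fewest Semi-Public Samples

We now prove Theorem 1.2. Its first part is trivial for $m\le d$, so Sections 4.1 and 4.2 assume $m\ge d+1$.

### 4.1 Technical Lemmata

A *group* is a set $J\subseteq[m]$ of size $d+1$. Let $L_J$ be the Cholesky factor of
$$\frac1{d+1}\sum_{i\in J}(1,\widetilde X_i)(1,\widetilde X_i)^\top,$$
when this matrix is nonsingular. It represents the Gaussian with the empirical mean and covariance of the group. Set
$$R=32\sqrt{1+2d+3\ln(2m/\omega)},\qquad\theta=\omega^2\,32^{-d}(d+1)^{-d/2}(2m)^{-2(d+1)}.$$
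We say that $J$ *supports* $z$ if $L_J$ exists and $F=\Lambda(z)^{-1}L_J$ satisfies $\max_{i,j}|F_{ij}|\le R$ and $\det F\ge\theta$. Let $\mathcal L(\widetilde X)$ be the set of arrays supported by at least one group.

**Lemma 4.1 (Few Candidates).** *There is a number $N$, with $\log N=O(d^2\log(m/\alpha\beta))$, such that $|\mathcal L(\widetilde X)|\le N$ for every dataset $\widetilde X$.*

*Proof.* We count the arrays supported by one group. Each $F_{jj}$ lies in $[\theta R^{-d},R]$. By Lemma 3.1, there are therefore at most
$$\big(1+(d+1)\ln(R/\theta)/\eta\big)^d$$
choices for the diagonal of $z$. Fix one of them, which fixes every $F_{jj}$.

Now choose the other entries from the last column to the first. When we reach column $j$, its targets are determined. By Lemma 3.1, each of its entries has at most $1+2R/(\eta F_{jj})\le3R/(\eta F_{jj})$ possible values. The number of completions is at most
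$$\prod_{j=0}^d\Big(\frac{3R}{\eta F_{jj}}\Big)^d\le\Big(\frac{3R}\eta\Big)^{d(d+1)}\theta^{-d}.$$
Finally, there are at most $m^{d+1}$ groups, and $\log(1/\theta)=O(d\log m+\log(1/\beta))$. ∎

**Lemma 4.2 (All Groups Agree).** *Let $\widetilde X\sim P^m$. With probability at least $1-\omega$, every group supports every $z$ with $d_{TV}(P,P_z)\le1/2$.*

*Proof.* Write $F=F'F_J$, where $F'=\Lambda(z)^{-1}L_P$ and $F_J=L_P^{-1}L_J$. Fact 2.1 gives $\|F'\|\le32$ and $\det F'\ge32^{-d}$. The matrix $F_J$ does not depend on $z$. It is the Cholesky factor of $\frac1{d+1}\sum_{i\in J}(1,\zeta_i)(1,\zeta_i)^\top$, where the $\zeta_i$ are independent standard Gaussian vectors.

The tail bound $\Pr[\|\zeta\|^2>2d+3x]\le e^{-x}$ shows that, with probability at least $1-\omega/2$, all $i\in[m]$ have $\|(1,\zeta_i)\|\le R/32$. In that case $\|F_J\|\le R/32$ for all $J$.

Apply Gram–Schmidt to the rows of the matrix with columns $(1,\zeta_i)$, $i\in J$. This shows that $\det F_J$ is distributed as $(d+1)^{-d/2}\prod_{k=1}^d\chi_k$, where the $\chi_k$ are independent chi variables with $k$ degrees of freedom. We have $\mathbb E\chi_k^{-1/2}\le\mathbb E\chi_1^{-1/2}<2$, so Markov's inequality gives
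$$\Pr\Big[\prod_k\chi_k\le\omega^2(2m)^{-2(d+1)}\Big]\le2^d\,\omega\,(2m)^{-(d+1)}=\frac{\omega}{2m^{d+1}}.$$
A union bound over the groups completes the proof. ∎

### 4.2 The Protocol

The *depth* $s(z;\widetilde X)$ is the smallest size of a subset of $[m]$ that meets every group supporting $z$. It has three properties.

- It is zero exactly when $z\notin\mathcal L(\widetilde X)$.
- It equals $m-d$ when all groups support $z$.
- It changes by at most one when a sample is replaced, since we can add that sample's index to the subset.

Let $\tau'_j$ be the sequence $\tau_j$ computed with $(1-\omega)\delta$ in place of $\delta$, and let $g'$ be the corresponding map. Checking the three terms of (1) shows that $g'((1-\omega)p)\ge(1-\omega)g(p)$. By induction, $\tau'_j\ge(1-\omega)\tau_j$.

Set $Q=\lceil4N^2/(\omega\delta)\rceil$. For $\xi\in[0,1]^D$, define
$$H_\xi(z)=\big\lfloor Q\cdot(\langle\xi,z\rangle\bmod1)\big\rfloor.$$
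If $\xi$ is uniform and $z\ne z'$, then $\langle\xi,z-z'\rangle$ is uniform modulo $1$. Hence $z$ and $z'$ collide with probability at most $2/Q$. It follows that, for any fixed set $\mathcal A\subseteq\mathbb Z^D$ of size at most $2N$,
$$\Pr_\xi[H_\xi\text{ is not injective on }\mathcal A]\le4N^2/Q\le\omega\delta.\tag{3}$$

> **Algorithm 3: $\mathrm{PrivateFirstEstimator}(\widetilde X,X)$**
>
> 1. *(Private data.)* Draw $\xi$ uniformly from $[0,1]^D$. Publish $\xi$ and $r=\mathrm{PrivEncode}_{H_\xi}(X)$.
> 2. *(Semi-public data.)* If exactly one $z\in\mathcal L(\widetilde X)$ has $H_\xi(z)=r$, **return** $P_z$ with probability $\tau'_{s(z;\widetilde X)}$. In all other cases, **return** $\bot$.

**Theorem 4.3 (Estimation with Semi-Public Data).** *Algorithm 3 is $(\varepsilon;\varepsilon_0,\delta)$-private and satisfies Theorem 1.2(1).*

*Proof.* We begin with accuracy. The bound on $n$ follows from Lemmata 3.3 and 4.1. By Lemma 3.3, Lemma 4.2 and (3), the following hold together with probability at least $1-4\omega$:

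- $r=H_\xi(z^*)$ and $d_{TV}(P,P_{z^*})\le\alpha$;
- every group supports $z^*$;
- $H_\xi$ is injective on $\mathcal L(\widetilde X)$.

The algorithm then returns $P_{z^*}$ with probability $\tau'_{m-d}$. Its success probability is thus at least $(1-4\omega)(1-\omega)\tau_{m-d}\ge(1-\beta)\tau_{m-d}$.

Privacy with respect to $X$ follows from Lemma 3.3, because $\xi$ is independent of $X$ and Step 2 is post-processing.

For privacy with respect to $\widetilde X$, fix $X$ and neighbouring datasets $\widetilde X,\widetilde X'$. The first message has the same law in both runs. Condition on a value $(\xi,r)$ for which $H_\xi$ is injective on $\mathcal L(\widetilde X)\cup\mathcal L(\widetilde X')$. If no element of this union hashes to $r$, both runs return $\bot$.

Otherwise exactly one element $z$ does. Both runs then return either $P_z$ or $\bot$, and they return $P_z$ with probabilities $\tau'_s$ and $\tau'_{s'}$, where $|s-s'|\le1$. This includes the case that $z$ is missing from one list, since then its depth there is zero. We have $\tau'_s\le\tau'_{s'+1}=g'(\tau'_{s'})$, and symmetrically. So the outputs are $(\varepsilon_0,(1-\omega)\delta)$-close. By (3), the excluded first messages have probability at most $\omega\delta$, and the claim follows. ∎

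This guarantee uses the randomness of $\xi$, so the seed must be drawn honestly. The second step of Corollary 3.5 is private for every first message.

**Corollary 4.4 (Self-Selected Volunteers).** *There is an $\varepsilon$-DP algorithm on $n=\widetilde O(d^2/\alpha^2+d^2/(\alpha\varepsilon))$ samples from an arbitrary Gaussian with the following property. With probability at least $1-\beta$, every set of $d+1$ of these samples decodes its output to the same $\alpha$-accurate estimate.*

*Proof.* Run Step 1 of Algorithm 3 with $m=n$ and $\delta=1$. A group decodes by finding an array that it supports and that hashes to $r$. The three events in the accuracy proof were combined by a union bound, and $\xi$ is independent of $X$. They therefore still hold with $\widetilde X=X$, and on these events every group finds $z^*$. ∎

### 4.3 A Matching Bound on the Success Probability

**Lemma 4.5 ($d$ Public Samples).** *Let $M$ take $d$ public samples and $n$ private samples, and be $\varepsilon$-DP in the latter. The infimum over Gaussians of its probability of achieving error $1/2$ is zero.*

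*Proof.* For $b\in\mathbb R^d$ and $\sigma\ge0$, let $P_{b,\sigma}$ be the law of
$$\big(w,\ \langle b,(1,w)\rangle+\sigma\zeta\big),\qquad w\sim\mathcal N(0,I_{d-1}),\quad\zeta\sim\mathcal N(0,1).$$
For $\sigma>0$, this is a Gaussian whose covariance has determinant $\sigma^2$.

Draw $b\sim\mathcal N(0,I_d)$, and let $\rho_\sigma$ be the resulting law of $d$ samples. The $d\times d$ matrix $A$ with rows $(1,w_i)$ is almost surely invertible. Given $A$, the last coordinates of the samples have law $\mathcal N(0,AA^\top+\sigma^2I)$. By dominated convergence, $d_{TV}(\rho_\sigma,\rho_0)\to0$ as $\sigma\to0$.

By Fact 2.1, success on $P_{b,\sigma}$ implies the event $E_\sigma$ that the output covariance has determinant in $[64^{-d}\sigma^2,64^d\sigma^2]$. Choose $\sigma_k\to0$ so that these events are disjoint. Replacing all private samples by zeros changes probabilities by a factor of at most $e^{\varepsilon n}$. So the success probability on $P_{b,\sigma_k}$, averaged over $b$, is at most
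$$e^{\varepsilon n}\Big(\Pr_{\widetilde X\sim\rho_0}\big[M(\widetilde X,0)\in E_{\sigma_k}\big]+d_{TV}(\rho_{\sigma_k},\rho_0)\Big).$$
Both terms tend to zero, the first by disjointness. ∎

*Proof of Theorem 1.2(2).* For $m\le d$, this is Lemma 4.5. Otherwise, let $p(P)$ be the success probability on $P$. Let $p_0(P)$ be the success probability when the last $m-d$ semi-public samples are replaced by zeros.

For fixed datasets, undoing one replacement raises the probability of an event from $x$ to at most $g(x)$. The iterate $g^{(m-d)}$ is concave, so Jensen's inequality gives $p(P)\le g^{(m-d)}(p_0(P))$. Lemma 4.5 gives $\inf_Pp_0(P)=0$. By continuity, $\inf_Pp(P)\le g^{(m-d)}(0)=\tau_{m-d}$. ∎

## 5 A Lower Bound for Public-First Protocols

Throughout this section, $d\ge2$, $\varepsilon_0\le1$ and $\delta\le(\varepsilon_0/d)^3$.

Let $\mathcal P$ be the manifold of positive definite $d\times d$ matrices, with the metric $\langle A,B\rangle_\Sigma=\mathrm{tr}(\Sigma^{-1}A\Sigma^{-1}B)$. Congruences $\Sigma\mapsto A\Sigma A^\top$ are isometries. We write $\nabla,\Delta$ for the gradient and Laplacian on $\mathcal P$, and $\nabla_0,\Delta_0$ for those on $\mathbb R^d$.

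Let $h\in\mathbb R^d$ list the logarithms of the eigenvalues of $\Sigma$. Put $h_{ij}=h_i-h_j$ and
$$a(h)=\prod_{i<j}|\sinh(h_{ij}/2)|^{1/2}.$$
A smooth symmetric function $f(h)$ defines a $C^2$ function on $\mathcal P$ [Bal84]. With the volume suitably normalized, the standard polar coordinate formulas [Hel84, Chapters I.5 and II.3] are
$$\int_{\mathcal P}f=\int_{h_1>\dots>h_d}f\,a^2\,dh,\qquad\Delta f=\frac{\mathrm{div}_0(a^2\nabla_0f)}{a^2}=\frac{\Delta_0(af)-f\Delta_0a}{a}.\tag{4}$$
The second formula holds where the $h_i$ are distinct.

### 5.1 Technical Lemmata

Let $\lambda=d(d^2-1)/48$ and $a_0(h)=\prod_{i<j}|h_{ij}/2|^{1/2}$.

**Lemma 5.1 (Two Identities).** *Where the $h_i$ are distinct,*
$$\frac{\Delta_0a}a=\lambda-\frac18\sum_{i<j}\frac1{\sinh^2(h_{ij}/2)},\qquad\frac{\Delta_0a_0}{a_0}=-\frac12\sum_{i<j}\frac1{h_{ij}^2}.$$

*Proof.* Write $c_{ij}=\coth(h_{ij}/2)$ and $Z=\sum_{i<j}\sinh^{-2}(h_{ij}/2)$. Then $\partial_i\ln a=\frac14\sum_{j\ne i}c_{ij}$ and $\Delta_0\ln a=-Z/4$.

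We have $c_{ij}^2=1+\sinh^{-2}(h_{ij}/2)$. For distinct $i,j,k$, the addition formula gives $c_{ij}c_{ik}+c_{ji}c_{jk}+c_{ki}c_{kj}=1$. Hence
$$|\nabla_0\ln a|^2=\frac1{16}\Big(d(d-1)+2Z+2\binom d3\Big)=\lambda+\frac Z8.$$
Adding $\Delta_0\ln a$ gives the first identity. The second follows in the same way with $2/h_{ij}$ in place of $c_{ij}$, for which the three-term sums vanish. ∎

The next two lemmata give a prior and a test function with the same leading term $\lambda$.

**Lemma 5.2 (The Prior).** *For every $T_0>0$, there is a smooth $\phi$ supported in $\{I\preceq\Sigma\preceq e^{T_0}I\}$ with*
$$\int\phi^2=1\qquad\text{and}\qquad\int|\nabla\phi|^2\le\lambda+\frac{10d^3}{T_0^2}.$$

*Proof.* The function $\det[\sin(\pi kh_j/T_0)]_{j,k\le d}$ vanishes on the boundary of the simplex $T_0>h_1>\dots>h_d>0$. It is an eigenfunction of $-\Delta_0$ with eigenvalue $\sum_k(\pi k/T_0)^2<10d^3/T_0^2$.

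Approximating it in $H^1_0$ gives a smooth $\psi$, compactly supported in the open simplex, with $\int\psi^2=1$ and $\int|\nabla_0\psi|^2\le10d^3/T_0^2$. Set $\phi=\psi/a$. By (4), we have $\int\phi^2=1$ and
$$\int|\nabla\phi|^2=-\int\phi\,\Delta\phi=\int\Big(|\nabla_0\psi|^2+\psi^2\frac{\Delta_0a}a\Big)dh.$$
Lemma 5.1 gives $\Delta_0a/a\le\lambda$. ∎

Fix $T\ge64$. Call $h$ *clustered* if some closed interval of length $T$ contains more than $d/2$ of its coordinates. With $c_1=10^{-3}$, define
$$\ell(x)=\sqrt{1+x^2/T^2}-1,\qquad G(h)=c_1\sum_{i<j}\ell(h_{ij}),\qquad u(h)=e^{-G(h)}\prod_{i<j}\Big(\frac{h_{ij}/2}{\sinh(h_{ij}/2)}\Big)^{1/2}.$$
The function $u$ is positive, smooth and symmetric.

**Lemma 5.3 (The Test Function).**

1. *Everywhere on $\mathcal P$,*
$$-\frac{\Delta u}u\ge\lambda+\frac{d^3}{T^2}\Big(\frac{c_1}{96}\mathbf 1[h\text{ is clustered}]-c_1^2\Big).$$
2. *If $|h_i|\le\ln64$ for all $i$, then $h$ is clustered and $u(h)\ge e^{-2d^2}$.*
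3. *If $h$ is not clustered, then $u(h)\le e^{d^2-Td^2/64}$.*

*Proof.* For (1), we may assume by continuity that the $h_i$ are distinct, since every clustered point is a limit of clustered points with distinct coordinates. As $au=a_0e^{-G}$, equation (4) and Lemma 5.1 give
$$-\frac{\Delta u}u=\lambda+\sum_{i<j}\Big(\frac1{2h_{ij}^2}-\frac1{8\sinh^2(h_{ij}/2)}\Big)+\sum_{i<j}\frac{\partial_iG-\partial_jG}{h_{ij}}+\Delta_0G-|\nabla_0G|^2.$$
The first sum is nonnegative, and $\Delta_0G\ge0$ by convexity. Since $|\ell'|\le1/T$, we have $|\nabla_0G|^2\le c_1^2d^3/T^2$. The second sum equals
$$c_1\sum_{i<j}\sum_{k=1}^d\frac{\ell'(h_i-h_k)-\ell'(h_j-h_k)}{h_i-h_j}.$$
All its terms are nonnegative, and $\ell''\ge1/(3T^2)$ on $[-T,T]$. If $b>d/2$ coordinates lie in an interval of length $T$, then $b\ge2$. So at least $b\binom b2\ge b^3/4\ge d^3/32$ terms are at least $1/(3T^2)$. This proves (1).

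For (2), we have $|h_{ij}|\le8.4$, so $h$ is clustered and $\ell(h_{ij})\le1$. Using $x/\sinh x\ge e^{-|x|}$, each of the fewer than $d^2/2$ pairs contributes a factor of at least $e^{-2.1-c_1}$ to $u$.

For (3), each $i$ has at least $d/2$ indices $j$ with $|h_{ij}|>T/2$. There are thus at least $d^2/4$ such pairs. Since $x/\sinh x\le\min\{1,2e^{-|x|/2}\}$ and $G\ge0$, we get $u\le(2e^{-T/8})^{d^2/8}$. ∎

The last lemma is where the privacy of the semi-public samples enters.

**Lemma 5.4 (A Private van Trees Inequality).** *Let $\phi$ be smooth and compactly supported on $\mathcal P$, with $\int\phi^2=1$. Draw $\Sigma$ with density $\phi^2$, draw $\widetilde X\sim\mathcal N(0,\Sigma)^m$, and let $Y$ be the output of an $(\varepsilon_0,\delta)$-DP algorithm on $\widetilde X$.*

*Let $(U_y)$ be a measurable family of positive $C^2$ functions on $\mathcal P$. Suppose that $U_y$, $1/U_y$ and the first two derivatives of $U_y$ are bounded on the support of $\phi$, uniformly in $y$. Then*
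$$\mathbb E\Big[-\frac{\Delta U_Y}{U_Y}(\Sigma)\Big]\le\int|\nabla\phi|^2+C\varepsilon_0^2m^2.$$

*Proof.* Let $V_y=\nabla\phi/\phi-\nabla U_y/U_y$ where $\phi\ne0$, and let $V_y=0$ elsewhere. Put $v^2=\mathbb E|V_Y(\Sigma)|^2$, which is finite. The vector field $W_y=\phi^2V_y=\phi\nabla\phi-\phi^2\nabla U_y/U_y$ is $C^1$ and compactly supported, and
$$\mathrm{div}\,W_y=\phi\Delta\phi-\phi^2\frac{\Delta U_y}{U_y}+\Big|\nabla\phi-\phi\frac{\nabla U_y}{U_y}\Big|^2.$$

Let $s_i$ be the gradient in $\Sigma$ of the log-density of $\widetilde X_i$. Multiply the identity above by the density of $\widetilde X$ given $\Sigma$, integrate by parts over $\mathcal P$, and then integrate over the data and the output. This gives
$$\mathbb E\Big[-\frac{\Delta U_Y}{U_Y}\Big]+v^2-\int|\nabla\phi|^2\le-\sum_{i=1}^m\mathbb E\langle V_Y,s_i\rangle.\tag{5}$$

We now bound each term on the right. Identify the tangent space at $\Sigma$ with the symmetric matrices under the Frobenius norm, through $A\mapsto\Sigma^{-1/2}A\Sigma^{-1/2}$. Then $s_i=\frac12(\zeta_i\zeta_i^\top-I)$, where $\zeta_i=\Sigma^{-1/2}\widetilde X_i$. For any fixed $V$, the variable $\langle V,s_i\rangle$ has mean $0$ and variance $|V|^2/2$. Also, $(\mathbb E|s_i|^6)^{1/6}\le Cd$.

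Let $Y'$ be the output when $\widetilde X_i$ is replaced by a fresh sample. Let $p$ and $p'$ be the densities of $(\Sigma,\widetilde X_i,Y)$ and $(\Sigma,\widetilde X_i,Y')$ with respect to a common measure. These laws are $(\varepsilon_0,\delta)$-close. Moreover, $|V|$ has the same distribution under both, as does $|s_i|$. Under $p'$, the sample and the output are independent given $\Sigma$, so $\langle V,s_i\rangle$ has mean $0$ and second moment $v^2/2$.

Set $w=(p-e^{\varepsilon_0}p')_++(p'-e^{\varepsilon_0}p)_+$. Then
$$|p-p'|\le(e^{\varepsilon_0}-1)p'+w,\qquad w\le p+p',\qquad\int w\le2\delta.$$
Hölder's inequality with exponents $2,6,3$ now gives
$$|\mathbb E\langle V_Y,s_i\rangle|\le(e^{\varepsilon_0}-1)v+(2v^2)^{1/2}\big(2\,\mathbb E|s_i|^6\big)^{1/6}(2\delta)^{1/3}\le C\varepsilon_0v,$$
because $d\delta^{1/3}\le\varepsilon_0\le1$. Substitute this into (5), and use $C\varepsilon_0mv-v^2\le C^2\varepsilon_0^2m^2/4$. ∎

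### 5.2 Proof of Theorem 1.3

Let $Y=M_1(\widetilde X)$ be the first message. Let $\nu_y$ be the law of the covariance that the second step outputs on message $y$ when all private samples are zero, counting $\bot$ as $I$. Say that $S$ is *near* $\Sigma$ if $\Sigma/64\preceq S\preceq64\Sigma$. Put $B=\varepsilon n+\ln3$. Call $y$ *good* for $\Sigma$ if $\nu_y$ gives mass at least $e^{-B}$ to the matrices near $\Sigma$.

**Step 1: the message is often good.** Fix $\Sigma$, and consider the event that $Y$ is not good but the output covariance is near $\Sigma$. With all private samples set to zero, this event has probability at most $e^{-B}$. By group privacy, it has probability at most $e^{\varepsilon n-B}=1/3$ with the real private samples. By Fact 2.1, a successful output is near $\Sigma$. Hence, for every $\Sigma$,
$$\Pr[Y\text{ is good for }\Sigma]\ge1/3.\tag{6}$$

**Step 2: averaging the test function.** Set $T=64(3+B/d^2)$ and $T_0=5000T$. Take $\phi$ from Lemma 5.2, and draw $\Sigma$ with density $\phi^2$.

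Modify each $\nu_y$ by moving all its mass outside $\{I/64\preceq S\preceq64e^{T_0}I\}$ to $I$. This preserves (6) for every $\Sigma$ in the support of $\phi$. Define
$$u_S(\Sigma)=u(S^{-1/2}\Sigma S^{-1/2}),\qquad U_y(\Sigma)=\int u_S(\Sigma)\,\nu_y(dS).$$
All the $\nu_y$ are supported in one compact set. We may therefore differentiate under the integral, and $(U_y)$ satisfies the hypotheses of Lemma 5.4.

Let $f(y,\Sigma)$ be the fraction of $U_y(\Sigma)$ contributed by those $S$ for which the log-eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$ are clustered. Since congruences are isometries, Lemma 5.3(1) gives
$$-\frac{\Delta U_y}{U_y}(\Sigma)\ge\lambda+\frac{d^3}{T^2}\Big(\frac{c_1}{96}f(y,\Sigma)-c_1^2\Big).\tag{7}$$

Suppose $y$ is good for $\Sigma$. By Lemma 5.3(2), the clustered part of $U_y(\Sigma)$ is at least $e^{-B-2d^2}$. By Lemma 5.3(3), the rest is at most $e^{d^2-Td^2/64}=e^{-B-2d^2}$. So $f(y,\Sigma)\ge1/2$, and (6) gives $\mathbb Ef(Y,\Sigma)\ge1/6$.

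**Step 3: comparing the bounds.** Take expectations in (7), and note that $c_1/576-c_1^2\ge7\cdot10^{-7}$. Lemmata 5.4 and 5.2 then give
$$\lambda+7\cdot10^{-7}\,\frac{d^3}{T^2}\;\le\;\mathbb E\Big[-\frac{\Delta U_Y}{U_Y}\Big]\;\le\;\lambda+4\cdot10^{-7}\,\frac{d^3}{T^2}+C\varepsilon_0^2m^2.$$
The terms $\lambda$ cancel, leaving $T=\Omega\big(d^{3/2}/(\varepsilon_0m)\big)$. Finally,
$$\varepsilon n=\frac{d^2T}{64}-3d^2-\ln3\;\ge\;\frac{c\,d^{7/2}}{\varepsilon_0m}-4d^2.\qquad∎$$
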